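\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\St}{St}

\begin{document}
\title{Lipschitz Decision Rules on Hadamard Manifolds: A Sharp, Curvature Independent Finiteness Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
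\maketitle

\begin{abstract}
A decision rule maps each situation, such as a state or a history of losses, to a point of a geodesically convex set that depends on the situation. We determine, up to a factor depending only on the dimension, how small the Lipschitz constant of such a rule can be on an arbitrary $n$-dimensional Hadamard manifold. If every $2^n$ situations admit a $\lambda$-Lipschitz rule, then all situations together admit a $\Gamma_n\lambda$-Lipschitz rule, where $\Gamma_n$ depends only on $n$. The number $2^n$ is optimal, and no lower curvature bound is assumed. This extends the Fefferman--Shvartsman finiteness principle from $\R^n$ to all Hadamard manifolds, through a short construction that is explicit in the data. The construction stacks $3n$ envelopes of distance functions and examines them in a single tangent space. It yields a horizon-free criterion for online optimization under a speed limit, no-regret decisions that are Lipschitz in the loss values, and a curvature-independent substitute for the Steiner point.
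\end{abstract}

\section{Introduction}

Guarantees for optimization on Hadamard manifolds usually contain a factor that grows with the diameter of the domain and the magnitude of the curvature \cite{zhang,wang}. Sahinoglu and Shahrampour \cite{source} removed this factor from the regret of Riemannian online gradient descent for horospherically convex (h-convex) losses, which are upper envelopes of scaled Busemann functions. Their result invites the broader question of which parts of convex decision making are independent of curvature, particularly in control, where they suggest looking for applications.

In control, the object being designed is a rule. It observes a situation $z$ and returns a decision in a geodesically convex (g-convex) set $F(z)$ of safe or nearly optimal points. The rule should be Lipschitz, so that small measurement errors cause small changes of decision. When the situations are histories, the same requirement bounds the speed of an online algorithm. Exact minimization does not produce such rules. Even on the real line, the functions $x^2$ and $\max\{x^2,\theta x+2\theta^2\}$ differ by at most $9\theta^2/4$, while their minimizers are $|\theta|$ apart.

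In $\R^n$, the existence of Lipschitz rules is settled by a theorem of Fefferman and Shvartsman \cite{fs}: up to a constant factor, it suffices to test $2^n$ situations at a time. Their proof relies on linear structure, both in a Whitney-type induction and in its use of Steiner-type points of convex sets. Coordinate charts do not transfer it to a curved space, since their distortion grows with the curvature and the diameter.

We prove that the theorem holds on every Hadamard manifold, with the same number $2^n$ and a constant that depends only on $n$. As in \cite{source}, the curvature is avoided by working with upper envelopes. Here the algorithm builds the envelopes itself, so the constraints only need to be g-convex. The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:problem} states the problem and proves the key geometric lemma. It says that a sum of $3n$ distance envelopes has a steep descent direction if each envelope pulls in directions that its predecessors barely resist.
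\item Section \ref{sec:theory} applies the lemma twice. The first application selects an almost stationary point of a g-convex function, in a way that is Lipschitz for the uniform norm (Theorem \ref{thm:stable}). The second gives a rule whose Lipschitz constant is optimal within a factor $2^{O(n)}$ (Theorem \ref{thm:rule}). The finiteness principle follows (Theorem \ref{thm:finite}).
\item Section \ref{sec:apps} gives consequences for online optimization and for centers, projections and medians.
\end{itemize}

\subsection{Literature Review}

\textbf{Curvature Independent Optimization.} Criscitiello and Kim \cite{ck} obtained Euclidean rates for h-convex functions. Online and distributed versions appear in \cite{source,cai}. For g-convex functions, deterministic first-order methods must pay for curvature \cite{lower}, although implicit updates give curvature-independent regret \cite{roux,dmi}. These works bound objective values and do not address the existence of Lipschitz rules.

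\textbf{Lipschitz Selection in Linear Spaces.} The Steiner point selects a point from each compact convex subset of $\R^n$ and is Lipschitz for the Hausdorff distance. Its constant has the optimal order $\sqrt n$ \cite{py}. Sellke's version for convex functions is central to online optimization with movement costs \cite{sellke}. The general problem, where $F$ need not be continuous, goes back to Brudnyi and Shvartsman. The finiteness principle was proved for planar targets in \cite{shv02}, for Euclidean spaces of situations in \cite{fil}, and in general in \cite{fs}. The last paper also covers convex sets of bounded dimension in Banach spaces. Shvartsman \cite{core} proposed a direct approach by iterated \emph{balanced refinements} and carried it out for planar targets and for one-dimensional sets. To our knowledge, Theorem \ref{thm:rule} is new even in $\R^n$ for $n\ge3$.

\textbf{Selection in Curved Spaces.} The circumcenter of a set is only $\tfrac12$-H\"older in the Hausdorff distance. Ivanshin \cite{ivanshin} constructed Lipschitz selections from convex hulls of finitely many points, with a constant that depends on the number of points. Lang, Pavlovi\'c and Schroeder \cite{lps} proved Lipschitz extension theorems for Hadamard manifolds that are two-dimensional, homogeneous, or of pinched negative curvature. We know of no earlier finiteness principle for selections into curved manifolds.

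\textbf{Borrowed Ideas.} The sets $F_j$ in Algorithm \ref{alg:rule} are Shvartsman's balanced refinements. The two uses of Helly's theorem in Theorem \ref{thm:finite} are adapted from \cite{shv02} and \cite{fil,fs}. Lemma \ref{lem:slope} uses the Bhatia--Davis variance bound \cite{bd} and the standard trace bound on the rank of a matrix. The new steps are that lemma, Algorithm \ref{alg:sharp}, and the summation over all refinement levels, which removes any need for the refinements to stabilize.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Decision Rules}

Let $(Z,\rho)$ be a metric space of situations, let $(M,d)$ be the decision space, and let $F(z)\subseteq M$ be the decisions allowed in situation $z$.

\begin{definition}[Lipschitz rule]
A \emph{$\lambda$-Lipschitz rule} on $S\subseteq Z$ is a map $\pi:S\to M$ such that, for all $y,z\in S$,
\[
\pi(z)\in F(z),\qquad d(\pi(y),\pi(z))\le\lambda\rho(y,z).
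\]
\end{definition}

Such a map is also called a Lipschitz selection of $F$. If $Z$ is a state space, it is a feedback law under state-dependent constraints. If $Z$ is a tree of histories, it is an online algorithm with a speed limit.

\subsection{Riemannian Optimization}

Let $M$ be a Hadamard manifold of dimension $n\ge1$, with exponential map $\Exp$ and inverse $\Log$. Throughout the paper,
\[
k=3n .
\]

\textbf{Inner Description.} A set is g-convex if it contains the geodesic between any two of its points, and a function is g-convex if it is convex along geodesics. We use three standard facts.
\begin{itemize}
\item[(H1)] The function $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex for any geodesics $\gamma_1,\gamma_2$. For a nonempty closed g-convex set $K$, nearest points in $K$ are unique and $d(\cdot,K)$ is g-convex. The function $\frac12d^2(o,\cdot)$ is $1$-strongly g-convex \cite{bacak}.
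\item[(H2)] A g-convex $G:M\to\R$ is locally Lipschitz. The set $\partial G(u)$ of all $p\in T_uM$ with $G\ge G(u)+\ip{p}{\Log_u(\cdot)}$ is nonempty, compact and convex. Its support function is the directional derivative $G'(u;\cdot)$. In particular, $\partial(G_1+G_2)=\partial G_1+\partial G_2$ \cite{udriste,lmwy}.
\item[(H3)] (Helly's theorem.) A family of compact g-convex sets has a common point if every subfamily of at most $n+1$ sets does \cite{ivanov}.
\end{itemize}

\begin{definition}[Almost stationary point]
A point $u$ is \emph{$\eps$-stationary} for $G$ if $G(x)\ge G(u)-\eps\,d(x,u)$ for all $x\in M$.
\end{definition}

Such a point minimizes $G+\eps d(\cdot,u)$. By (H2), $G$ then has a subgradient of norm at most $\eps$ at $u$.

\textbf{Outer Description.} Our constructions use suprema of distance functions.

\begin{definition}[Distance envelope]
A \emph{distance envelope} is a real-valued function
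\[
P(x)=\sup_\alpha\,[\,d(x,K_\alpha)-c_\alpha\,],
\]
where the $K_\alpha$ are nonempty closed g-convex sets and $c_\alpha\in\R$. An index $\alpha$ is \emph{$\theta$-active} at $u$ if $d(u,K_\alpha)-c_\alpha\ge P(u)-\theta$. The envelope is \emph{separated} at $u$ if, for some $r>0$, every $r$-active index satisfies $d(u,K_\alpha)\ge r$.
\end{definition}

A distance envelope is g-convex and $1$-Lipschitz. It is h-convex when all $K_\alpha$ are points \cite[Propositions 2 and 6]{ck}. Suppose that $P$ is separated at $u$. For an $r$-active index, let $a_\alpha$ be the point of $K_\alpha$ nearest to $u$, and let $v_\alpha\in T_uM$ be the unit vector pointing to it. The \emph{active directions} form the nonempty compact set
\[
V=\bigcap_{0<\theta\le r}\overline{\{v_\alpha:\alpha\text{ is $\theta$-active at }u\}} .
\]
We need the following form of Danskin's theorem, in which the index set is arbitrary.

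\begin{lemma}
\label{lem:envelope}
If $P$ is separated at $u$, then $\partial P(u)=-\conv V$.
\end{lemma}

\begin{proof}
Let $\alpha$ be $\theta$-active, with $\theta\le r$. We have $d(\cdot,K_\alpha)\le d(\cdot,a_\alpha)$, with equality at $u$. The larger function is smooth at $u$ with gradient $-v_\alpha$, so this is the only subgradient of the smaller one. Hence
\[
P(x)\ge P(u)-\theta-\ip{v_\alpha}{\Log_ux}.
\]
Letting $\theta\to0$ gives $-V\subseteq\partial P(u)$.

Conversely, fix a unit vector $w$ and put $x_t=\Exp_u(tw)$. Choose an index $\alpha(t)$ that is $t^2$-active at $x_t$. It is $(t^2+2t)$-active at $u$, so $v_{\alpha(t)}\to v\in V$ along some sequence $t\downarrow0$. For small $t$, the point $b_t=\Exp_u(rv_{\alpha(t)})$ lies on the geodesic from $u$ to $a_{\alpha(t)}$. Along this sequence,
\begin{align*}
P(x_t)-P(u)&\le t^2+d(x_t,K_{\alpha(t)})-d(u,K_{\alpha(t)})\\
&\le t^2+d(x_t,b_t)-d(u,b_t)\\
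&=-t\ip{v}{w}+o(t),
\end{align*}
because $d$ is smooth off the diagonal. Thus $P'(u;w)\le\max_{v\in V}\ip{-v}{w}$, and the other inclusion follows from (H2).
\end{proof}

The next lemma drives both algorithms. Its proof takes place in one tangent space, which is why no curvature term appears.

\begin{lemma}[Stacked envelopes are steep]
\label{lem:slope}
Let $G:M\to\R$ be g-convex. Let $P_1,\dots,P_k$ be distance envelopes that are separated at $u$, with active directions $V_1,\dots,V_k$. Suppose that
\begin{equation}
\label{eq:resist}
(G+P_1+\dots+P_{j-1})'(u;v)\le\tfrac14
\end{equation}
for all $1\le j\le k$ and $v\in V_j$. Then $u$ is not $\frac12$-stationary for $G+P_1+\dots+P_k$.
\end{lemma}

\begin{proof}
By (H2) and Lemma \ref{lem:envelope}, every subgradient of the sum at $u$ has the form $p-q$, where $p\in\partial G(u)$, $q=\sum_jq_j$ and $q_j\in\conv V_j$. We show that $\norm{p-q}>\frac12$.

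Let $v_j$ be a random vector in $V_j$ with mean $q_j$, and let $\Sigma_j$ be its covariance operator. Then $\tr\Sigma_j=1-\norm{q_j}^2$. Put
\[
\tau=\sum_j\tr\Sigma_j=k-\sum_j\norm{q_j}^2 .
\]
For a fixed unit vector $w$, the variable $Y=\ip{q_i-v_i}{w}$ has mean zero. It lies in $[-2,m]$, where $m=P_i'(u;w)+\ip{q_i}{w}$. Expanding $\E[(m-Y)(Y+2)]\ge0$ gives
\begin{equation}
\label{eq:variance}
\ip{w}{\Sigma_iw}\le2P_i'(u;w)+2\ip{q_i}{w}.
\end{equation}
For $w\in V_j$, hypothesis \eqref{eq:resist} implies
\[
\sum_{i=1}^{j-1}P_i'(u;w)\le\tfrac14-\ip{p}{w}.
\]
Sum \eqref{eq:variance} over $i<j$ and average $w$ with respect to the law of $v_j$. Since $\E[v_jv_j^\top]\succeq\Sigma_j$, we obtain
\[
\sum_{i=1}^{j-1}\tr(\Sigma_i\Sigma_j)\le\tfrac12-2\ip{p}{q_j}+2\sum_{i=1}^{j-1}\ip{q_i}{q_j}.
\]
Summing over $j$ yields
\begin{align}
\sum_{i<j}\tr(\Sigma_i\Sigma_j)&\le\tfrac k2-2\ip{p}{q}+\norm q^2-(k-\tau)\nonumber\\
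&\le\norm{p-q}^2-\tfrac k2+\tau. \label{eq:cross}
\end{align}
The operator $\Sigma=\sum_j\Sigma_j$ acts on an $n$-dimensional space, so $\tau^2/n\le\tr\Sigma^2$. Also $\tr\Sigma_j^2\le\tr\Sigma_j$, because $0\preceq\Sigma_j\preceq I$. With \eqref{eq:cross}, these give
\[
\tau^2/n\le3\tau+2\norm{p-q}^2-k .
\]
Finally, $3\tau-\tau^2/n\le9n/4$ and $k=3n$. Therefore $\norm{p-q}^2\ge3n/8>1/4$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Technical Assumptions}

The first assumption concerns a single objective, and the second concerns a family of constraints.

\begin{assumption}
\label{as:growth}
The number $\eps$ is positive, the function $G:M\to\R$ is g-convex, and $G-\eps\,d(o,\cdot)$ is bounded below for some $o\in M$.
\end{assumption}

\begin{assumption}
\label{as:sets}
For every $z\in Z$, the set $F(z)$ is nonempty, compact and g-convex.
\end{assumption}

The metric space $Z$ is arbitrary. The sets $F(z)$ may have empty interior, may vary discontinuously, and need not have uniformly bounded diameter. The curvature of $M$ need not be bounded below.

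\subsection{Algorithms}

Algorithm \ref{alg:sharp} repeatedly adds an h-convex regularizer that penalizes being far from points of low cost. We will show that after $k$ steps the function grows at least linearly away from its minimizer.

\begin{algorithm}[t]
\caption{Stable Almost Stationary Point}
\label{alg:sharp}
\begin{algorithmic}
\STATE {\bfseries Input:} function $G$, tolerance $\eps$
\STATE $G_0=kG/\eps$
\FOR{$j=1$ {\bfseries to} $k$}
\STATE $P_j(x)=\sup_{a\in M}\,[\,d(x,a)-4G_{j-1}(a)\,]$
\STATE $G_j=G_{j-1}+P_j$
\ENDFOR
\STATE {\bfseries Output:} the minimizer $s_\eps(G)$ of $G_k$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:rule} repeatedly discards decisions that are too far from those still allowed in other situations. It adds up the violations from all rounds and passes the sum to Algorithm \ref{alg:sharp}.

\begin{algorithm}[t]
\caption{Lipschitz Rule}
\label{alg:rule}
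\begin{algorithmic}
\STATE {\bfseries Input:} constraints $F$, target constant $\lambda>0$
\STATE $F_0=F$
\FOR{$j=1$ {\bfseries to} $k$}
\STATE $\lambda_j=5^{j-1}\lambda$
\STATE $E_j(z,x)=\sup_{y\in Z}\,[\,d(x,F_{j-1}(y))-\lambda_j\rho(y,z)\,]$
\STATE $F_j(z)=\{x\in M:E_j(z,x)\le0\}$
\STATE If some $F_j(z)$ is empty, report failure and stop
\ENDFOR
\STATE $H_z=E_1(z,\cdot)+\dots+E_k(z,\cdot)$
\STATE {\bfseries Output:} $\pi(z)=s_{1/2}(H_z)$
\end{algorithmic}
\end{algorithm}

Both procedures use only the metric, so they commute with the isometries of $M$. They are explicit formulas, and we make no claim about running time. In particular, evaluating $P_j$ is a nonconcave maximization.

\subsection{Main Results}

Set $C_n=12n\cdot5^{3n}$ and $\Lambda_n=6n\cdot5^{6n}$.

\begin{theorem}[Stable minimization]
\label{thm:stable}
Under Assumption \ref{as:growth}, the point $s_\eps(G)$ is well defined and $\eps$-stationary for $G$. If $\tilde G$ also satisfies the assumption, then
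\[
d\big(s_\eps(G),s_\eps(\tilde G)\big)\le\frac{C_n}{\eps}\,\norm{G-\tilde G}_\infty .
\]
\end{theorem}

\begin{proof}
We first check that each $G_j$ is finite and g-convex and that $G_j-d(o,\cdot)$ is bounded below. This holds for $j=0$. If it holds for $j-1$, then the expression defining $P_j(x)$ is continuous in $a$ and tends to $-\infty$ as $d(o,a)\to\infty$. So $P_j$ is a distance envelope. It satisfies $P_j\ge-4G_{j-1}(o)$, which gives the claim for $j$. In particular, $G_k$ has a minimizer $u$.

Call a function $G_j$ \emph{sharp} if
\begin{equation}
\label{eq:sharp}
G_j(x)\ge G_j(u)+\tfrac14d(x,u)\quad\text{for all }x\in M.
\end{equation}
Observe that $G_{j-1}$ is sharp exactly when $a=u$ attains the supremum defining $P_j(u)$. In that case, the triangle inequality gives $P_j(x)=d(x,u)-4G_{j-1}(u)$, so $G_j$ is sharp as well.

Suppose that $G_k$ is not sharp. Then none of $G_0,\dots,G_{k-1}$ is sharp, so $u$ is not a maximizer in the definition of any $P_j(u)$. By continuity and the decay noted above, $P_j$ is separated at $u$, and each active direction $v$ points to a maximizer $a\ne u$. Comparing $a$ with $u$ gives
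\[
d(u,a)-4G_{j-1}(a)\ge-4G_{j-1}(u).
\]
By convexity,
\[
G_{j-1}'(u;v)\le\frac{G_{j-1}(a)-G_{j-1}(u)}{d(u,a)}\le\frac14 .
\]
Lemma \ref{lem:slope}, applied to $G_0,P_1,\dots,P_k$, now says that $u$ is not $\frac12$-stationary for $G_k$. This contradicts minimality. Hence $G_k$ is sharp, and its minimizer is unique.

Since $G_k-G_0$ is $k$-Lipschitz, we have $G_0(x)\ge G_0(u)-k\,d(x,u)$ for all $x$. Thus $u$ is $\eps$-stationary for $G$.

Now run the algorithm on $\tilde G$, with output $\tilde u$. From $\norm{P_j-\tilde P_j}_\infty\le4\norm{G_{j-1}-\tilde G_{j-1}}_\infty$ we get
\[
\norm{G_k-\tilde G_k}_\infty\le5^k(k/\eps)\norm{G-\tilde G}_\infty .
\]
Adding \eqref{eq:sharp} for $G_k$ at $x=\tilde u$ to its counterpart for $\tilde G_k$ at $x=u$ gives $\frac12d(u,\tilde u)\le2\norm{G_k-\tilde G_k}_\infty$. The result follows because $4k5^k=C_n$.
\end{proof}

To use this theorem for constraints, we need an objective that is Lipschitz in $z$ and has all of its almost stationary points in $F(z)$. The function $d(\cdot,F(z))$ has the second property, and each $E_j$ has the first. The sum $H_z$ has both.

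\begin{theorem}[Nearly optimal rule]
\label{thm:rule}
Let Assumption \ref{as:sets} hold. If Algorithm \ref{alg:rule} reports failure, then there is no $\lambda$-Lipschitz rule on $Z$. Otherwise, its output is a $\Lambda_n\lambda$-Lipschitz rule on $Z$.
\end{theorem}

\begin{proof}
If $\pi^*$ is a $\lambda$-Lipschitz rule, induction on $j$ shows that $\pi^*(z)\in F_j(z)$ for all $z$. This proves the first statement.

Suppose that no failure occurs. Each $E_j(z,\cdot)$ is a supremum of $1$-Lipschitz functions and is nonpositive somewhere. It is therefore finite, and so a distance envelope. Taking $y=z$ gives $E_j(z,x)\ge d(x,F_{j-1}(z))$. Hence the sets $F_j(z)$ are compact, g-convex and decreasing in $j$, and
\begin{equation}
\label{eq:dominate}
E_j(z,x)\ge d(x,F(z))\ge0 .
\end{equation}
The triangle inequality in $Z$ gives
\begin{equation}
\label{eq:lipz}
|E_j(y,x)-E_j(z,x)|\le\lambda_j\rho(y,z).
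\end{equation}

Fix $z$ and a point $u\notin F(z)$. We claim that $u$ is not $\frac12$-stationary for $H_z$. Fix $j$ and put $r=E_j(z,u)/2$, which is positive by \eqref{eq:dominate}. Let $y$ be $r$-active for $E_j(z,\cdot)$ at $u$, and let $a$ be the point of $F_{j-1}(y)$ nearest to $u$. Then
\begin{equation}
\label{eq:far}
d(u,a)\ge\lambda_j\rho(y,z)+r ,
\end{equation}
so $E_j(z,\cdot)$ is separated at $u$.

For $i<j$ we have $a\in F_i(y)$, that is, $E_i(y,a)=0$. Let $R=\sum_{i<j}E_i(z,\cdot)$. By \eqref{eq:lipz} and \eqref{eq:far},
\[
R(a)\le\sum_{i<j}\lambda_i\rho(y,z)\le\tfrac14\lambda_j\rho(y,z)\le\tfrac14d(u,a).
\]
Since $R$ is g-convex and $R(u)\ge0$, its derivative at $u$ in the unit direction of $a$ is at most $\frac14$. By continuity of $R'(u;\cdot)$, the same bound holds for every active direction of $E_j(z,\cdot)$. Lemma \ref{lem:slope} with $G=0$ and $P_j=E_j(z,\cdot)$ proves the claim.

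By \eqref{eq:dominate} and compactness of $F(z)$, the function $H_z$ satisfies Assumption \ref{as:growth} with $\eps=\frac12$. Theorem \ref{thm:stable} and the claim give $\pi(z)\in F(z)$. Moreover, \eqref{eq:lipz} gives $\norm{H_y-H_z}_\infty\le\frac145^k\lambda\rho(y,z)$. The Lipschitz constant of $\pi$ is therefore at most $2C_n\cdot\frac145^k\lambda=\Lambda_n\lambda$.
\end{proof}

We can now prove the main theorem. Put
\[
N=(n+1)^{3n+1},\qquad\Gamma_n=(4N)^N\Lambda_n .
\]

\begin{theorem}[Finiteness principle]
\label{thm:finite}
Let $M$ be any $n$-dimensional Hadamard manifold, let Assumption \ref{as:sets} hold, and let $\lambda>0$.
\begin{itemize}
\item[(a)] If every subset of $Z$ with at most $N$ points admits a $\lambda$-Lipschitz rule, then $Z$ admits a $\Lambda_n\lambda$-Lipschitz rule.
\item[(b)] If every subset of $Z$ with at most $2^n$ points admits a $\lambda$-Lipschitz rule, then $Z$ admits a $\Gamma_n\lambda$-Lipschitz rule.
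\end{itemize}
\end{theorem}

\begin{proof}
(a) We show that Algorithm \ref{alg:rule} does not fail. For a finite set $S\subseteq Z$, let $K(z,S)$ be the set of values at $z$ of $\lambda$-Lipschitz rules on $S\cup\{z\}$. This set is compact. It is g-convex because, by (H1), pointwise geodesic interpolation between two such rules gives another one. Define $N_0=0$ and $N_j=(n+1)N_{j-1}+1$, so that $N_{k+1}\le N$. Put
\[
K_j(z)=\bigcap_{|S|\le N_j}K(z,S).
\]
If $S_0,\dots,S_n$ each have at most $N_k$ points, then the sets $K(z,S_i)$ all contain $K(z,\bigcup_iS_i)$. That set involves at most $N_{k+1}$ situations, so it is nonempty. By (H3), $K_k(z)\ne\emptyset$.

It remains to prove that $K_j(z)\subseteq F_j(z)$ for $j\le k$. For $j=0$, both sets equal $F(z)$. Assume the inclusion for $j-1$, and take $x\in K_j(z)$ and $y\in Z$. Let $B$ be the closed ball of radius $\lambda\rho(y,z)$ about $x$. Consider the sets
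\[
B\cap K(y,S),\qquad|S|\le N_{j-1}.
\]
Take any $n+1$ of them, indexed by $S_0,\dots,S_n$. The set $S'=\{y\}\cup\bigcup_iS_i$ has at most $N_j$ points, so some $\lambda$-Lipschitz rule on $S'\cup\{z\}$ takes the value $x$ at $z$. Its value at $y$ lies in all $n+1$ sets. By (H3), $B$ meets $K_{j-1}(y)$, which is contained in $F_{j-1}(y)$. Thus $d(x,F_{j-1}(y))\le\lambda_j\rho(y,z)$ for every $y$, which means that $x\in F_j(z)$. Theorem \ref{thm:rule} now gives (a).

(b) Let $S\subseteq Z$ have $m>2^n$ points, and suppose that every proper subset of $S$ admits a $c$-Lipschitz rule. We show that $S$ admits a $4mc$-Lipschitz rule. By induction, every set of at most $N$ points then admits a $(4N)^N\lambda$-Lipschitz rule, and (a) applies.

Any $S'\subseteq S$ with at least two points splits into two nonempty parts at distance at least $(\diam S')/m$ from each other. Indeed, the graph that joins points of $S'$ closer than this distance is disconnected. Start with $S_0=S$. For $i=1,\dots,n$, split $S_{i-1}$ in this way into $S_i$ and $B_i$, with $|S_i|\ge|B_i|$. Then $|S_i|>2^{n-i}$, so all the splits are possible and $|S_n|\ge2$. Choose $z_0\in S_n$ and put $B_{n+1}=S_n\setminus\{z_0\}$. The nonempty sets $B_1,\dots,B_{n+1}$ partition $S\setminus\{z_0\}$. For $y\in B_i$ and $y'\in B_j$ with $i<j$,
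\begin{equation}
\label{eq:star}
\rho(z_0,y)+\rho(z_0,y')\le2\diam S_{i-1}\le2m\rho(y,y').
\end{equation}

Let $A_0=F(z_0)$. For $1\le i\le n+1$, let $A_i$ be the set of $x\in M$ for which some $c$-Lipschitz rule $\pi_i$ on $B_i$ satisfies
\begin{equation}
\label{eq:branch}
d(x,\pi_i(y))\le2c\rho(z_0,y)\quad\text{for all }y\in B_i .
\end{equation}
These $n+2$ sets are compact, and they are g-convex by (H1). Any $n+1$ of them meet, as the following two cases show.
\begin{itemize}
\item If $A_i$ with $i\ge1$ is omitted, take a $c$-Lipschitz rule on $S\setminus B_i$. Its value at $z_0$ is a common point.
\item If $A_0$ is omitted, take a $c$-Lipschitz rule on $S\setminus\{z_0\}$, and let $y_0$ be a point of that set nearest to $z_0$. The value at $y_0$ is a common point, because $\rho(y_0,y)\le2\rho(z_0,y)$ for $y\ne z_0$.
\end{itemize}
By (H3), some $x$ belongs to every $A_i$. Set $\pi(z_0)=x$, and let $\pi$ agree on each $B_i$ with a rule $\pi_i$ satisfying \eqref{eq:branch}. By \eqref{eq:star}, this is a $4mc$-Lipschitz rule on $S$.
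\end{proof}

\begin{remark}
Already for $M=\R^n$, part (b) fails if $2^n$ is replaced by a smaller number, whatever the value of $\Gamma_n$ \cite{shv02,fs}. Thus no Hadamard manifold requires larger test sets than Euclidean space does. The constants must also grow with $n$. For example, Corollary \ref{cor:centers}(a) below and \cite{py} rule out any constant of smaller order than $\sqrt n$ in Theorem \ref{thm:stable}.
\end{remark}

\section{Applications}
\label{sec:apps}

The following consequences hold on every Hadamard manifold. They include the manifold $\mathrm{SPD}(m)$ of positive definite matrices with the affine-invariant metric, used in the experiments of \cite{source}, for which $n=m(m+1)/2$. We have not run numerical experiments.

\subsection{Online Optimization under a Speed Limit}

A \emph{scenario} is a finite or infinite sequence $X_1,X_2,\dots$ of nonempty compact g-convex sets. For instance, $X_t$ may be the set of points of a compact g-convex domain at which a g-convex loss $f_t$ is within a given tolerance of its minimum. An online algorithm starts at $x_0$ and chooses $x_t\in X_t$ after seeing $X_1,\dots,X_t$. It has \emph{speed} $\lambda$ on a family of scenarios if $d(x_{t-1},x_t)\le\lambda$ in every round of each of them. The algorithm may know the family, but it is not told which scenario is occurring.

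\begin{corollary}
\label{cor:speed}
Let $\mathcal S$ be any family of scenarios. If each subfamily of at most $2^n$ scenarios admits an online algorithm of speed $\lambda$, then $\mathcal S$ admits an online algorithm of speed $\Gamma_n\lambda$.
\end{corollary}

\begin{proof}
Let $Z$ be the tree of prefixes of scenarios in $\mathcal S$, with edges of length one. Assign $\{x_0\}$ to the empty prefix and $X_t$ to the prefix $(X_1,\dots,X_t)$. Algorithms of speed $\lambda$ on a subfamily are exactly the $\lambda$-Lipschitz rules on its subtree. Any $2^n$ prefixes lie in the subtree of at most $2^n$ scenarios, so Theorem \ref{thm:finite}(b) applies.
\end{proof}

Neither $2^n$ nor $\Gamma_n$ depends on the horizon, the size of $\mathcal S$, or the curvature.

\subsection{Regret with Lipschitz Dependence on the Losses}

Let $X$ be compact and g-convex with diameter $D$, and fix $o\in X$. Let the losses $f_t:X\to\R$ be $L$-Lipschitz and $\mu$-strongly g-convex, with $\mu\ge0$. Each loss is revealed in full after the learner has played $x_t$. For $\eta>0$, define
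\begin{align*}
\Phi_t(y)&=\frac{d^2(o,y)}{2\eta}+\sum_{i<t}f_i(y),\\
W_t(x)&=\min_{y\in X}\,[\,\Phi_t(y)+2L\,d(x,y)\,],
\end{align*}
and play $x_t=s_L(W_t)$.

\begin{corollary}
\label{cor:regret}
The decisions lie in $X$, and for every $x\in X$,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\frac{D^2}{2\eta}+\sum_{t=1}^T\frac{4L^2}{\eta^{-1}+\mu(t-1)} .
\]
The decisions $\tilde x_t$ for any other such losses $\tilde f_t$ satisfy
\[
d(x_t,\tilde x_t)\le\frac{C_n}{L}\,\sup_{y\in X}\Big|\sum_{i<t}\big(f_i(y)-\tilde f_i(y)\big)\Big| .
\]
\end{corollary}

\begin{proof}
The function $W_t$ is g-convex by (H1), and it satisfies Assumption \ref{as:growth} with $\eps=L$. The second inequality therefore follows from Theorem \ref{thm:stable}. If $y$ attains the minimum defining $W_t(x_t)$, then
\[
W_t(x_t)\ge W_t(y)+2Ld(x_t,y)\ge W_t(x_t)+Ld(x_t,y).
\]
So $x_t=y\in X$ and $W_t(x_t)=\Phi_t(x_t)$.

Let $y_t$ minimize $\Phi_t$, which is strongly g-convex with modulus $\alpha_t=\eta^{-1}+\mu(t-1)$. For $w\in\{x_t,y_{t+1}\}$ we have
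\[
\tfrac{\alpha_t}{2}d^2(w,y_t)\le\Phi_t(w)-\Phi_t(y_t)\le L\,d(w,y_t).
\]
The upper bound follows from $L$-stationarity when $w=x_t$, and from minimality for $\Phi_t+f_t$ when $w=y_{t+1}$. Hence $d(x_t,y_{t+1})\le4L/\alpha_t$, and
\[
f_t(x_t)\le\Phi_{t+1}(y_{t+1})-\Phi_t(y_t)+4L^2/\alpha_t .
\]
Sum over $t$ and use $\Phi_1(y_1)=0$ and $\Phi_{T+1}(y_{T+1})\le\Phi_{T+1}(x)$.
\end{proof}

The choice $\eta=D/(L\sqrt{8T})$ gives regret at most $LD\sqrt{8T}$. For $\mu>0$, the choice $\eta=1/\mu$ gives $O(\log T)$. These rates come from the usual analysis of follow-the-regularized-leader \cite{hazan}, and they use more feedback than \cite{source}. The new part is the second inequality, under which errors in the loss \emph{values} move the decisions only linearly. By the example in the introduction, exact minimizers can move by the square root of the error.

\subsection{Centers, Projections and Medians}

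Let $d_H$ denote the Hausdorff distance.

\begin{corollary}
\label{cor:centers}
There are isometry-equivariant maps with the following properties.
\begin{itemize}
\item[(a)] Each nonempty compact g-convex set $K$ has a point $\St(K)\in K$, with
\[
d(\St(K),\St(K'))\le2C_n\,d_H(K,K').
\]
\item[(b)] Each nonempty closed g-convex set $K$ and each $y\in M$ determine a point $\Pi(K,y)\in K$. It equals $y$ when $y\in K$, and it is $4C_n$-Lipschitz in $K$ and $2C_n$-Lipschitz in $y$.
\item[(c)] For $0<\eps<1$, each sample $Y_1,\dots,Y_T\in M$ determines a point that minimizes $\sum_td(\cdot,Y_t)$ within a factor $\frac{1+\eps}{1-\eps}$. Replacing the sample by $(Y_t')$ moves this point by at most $\frac{C_n}{\eps T}\sum_td(Y_t,Y_t')$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a) and (b), apply $s_{1/2}$ to $d(\cdot,K)$ and to $2d(\cdot,K)+d(\cdot,y)$, respectively. Moving from $u$ to its nearest point in $K$ lowers either function by at least $d(u,K)$, so $\frac12$-stationary points lie in $K$. If $y\in K$, moving to $y$ lowers the second function by at least $d(u,y)$, so its only $\frac12$-stationary point is $y$.

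For (c), let $G=\frac1T\sum_td(\cdot,Y_t)$, with a minimizer $x^*$, and let $u=s_\eps(G)$. Then
\[
G(u)-G(x^*)\le\eps\,d(u,x^*)\le\eps\big(G(u)+G(x^*)\big).
\]
All the Lipschitz bounds follow from Theorem \ref{thm:stable}, using $\norm{d(\cdot,K)-d(\cdot,K')}_\infty\le d_H(K,K')$ in (a) and (b).
\end{proof}

On $\mathrm{SPD}(m)$, these maps commute with every congruence $\Sigma\mapsto A\Sigma A^\top$ with $A$ invertible. Their constants do not depend on the condition numbers of the matrices involved.

\section{Conclusions}

On every $n$-dimensional Hadamard manifold, the best Lipschitz constant of a rule under g-convex constraints is determined by sets of $2^n$ situations, up to a factor that depends only on $n$. The proof rests on one inequality for stacked distance envelopes, which also gives a stable way to minimize g-convex functions approximately. The constants are large: $C_n$ and $\Lambda_n$ are $2^{O(n)}$, and $\Gamma_n$ is $\exp(2^{O(n\log(n+1))})$. We do not know whether polynomial constants are possible without a curvature bound, or whether comparable rules can be evaluated efficiently.

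\end{document}
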